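# The Error Bound for the Monotone Generalized Linear Complementarity Problem over a Polyhedral Cone: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We examine the global error bound stated by Sun and Wang (2013) for the generalized linear complementarity problem over a polyhedral cone (GLCP). The theorem cannot be proved as stated, because a one-dimensional problem satisfies all its hypotheses and violates its conclusion. For a solvable monotone GLCP whose inequality matrix has full row rank, we show that the bound becomes true when the positive part of one affine function is added to the residual. Under the same assumptions, we determine exactly when the original bound holds. The proofs are short and use only linear algebra and the finite generation of polyhedra.

**Keywords** GLCP · Global error bound · Counterexample · Piecewise affine function

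## 1 Introduction

Complementarity problems over a polyhedral cone, studied by Andreani et al. [1], ask for a point at which two mappings take orthogonal values in a cone and its dual. When both mappings are affine, one obtains the GLCP, which includes the linear complementarity problem (LCP). A global error bound estimates the distance from an arbitrary point to the solution set by a computable residual.

Sun et al. [2] gave such bounds for the monotone GLCP, using either a square root term or a non-degenerate solution. The main theorem of Sun and Wang [3, Theorem 3.4] asserts that, under strict feasibility and rank conditions, the natural "min" residual alone is a global error bound. **This assertion is false.** The LCP with $F(x)=x$ and $G(x)=1$ on the real line meets all the hypotheses. Its only solution is $0$, but its residual $|\min\{x,1\}|$ stays bounded as $x\to+\infty$ (Example 3.1).

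We therefore cannot give a simpler proof of the theorem as printed, and we prove corrected statements instead. Assuming only solvability, monotonicity and full row rank of the inequality matrix, all of which are assumed in [3], we show the following.

- The bound holds globally once the positive part of an explicit affine function is added to the residual (Theorem 3.1).
- The original bound holds on every bounded set, with a constant growing at most linearly in the radius (Corollary 3.1).
- The original bound holds globally if and only if the solutions of a homogeneous system satisfy one linear inequality. Under the full hypotheses of [3], this means that the homogeneous system has only the zero solution (Theorem 3.2).

Thus the conclusion of [3, Theorem 3.4] is proved here in every instance in which it is true.

Much of this has precedents. For monotone LCPs, the possible failure of the min residual goes back to Mangasarian and Shiau [4], and Mangasarian and Ren [5] obtained a global bound by adding a residual containing the complementarity gap. Conditions under which the min residual suffices were found by Z.-Q. Luo and Tseng [6] and X.-D. Luo and Tseng [7]. For general piecewise affine functions, Robinson [8] proved a local bound, and Gowda [9] characterized global bounds through the recession function; see also [10, 11]. Our Lemma 3.1 is a variant of the sufficiency part of Gowda's criterion, and its statement is not claimed as new.

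The simplification is in the proof. The usual route, as in [11, Theorems 4–7], applies Hoffman's bound [12] to each piece and treats points far from the solution set by a separate growth estimate. Here the inequality is checked on the finitely many generators of each piece, and the results are added. Neither Hoffman's bound nor a local bound or compactness argument is needed.

## 2 Preliminaries

Let $F(x)=Mx+p$ and $G(x)=Nx+q$, with $M,N\in\mathbb R^{m\times n}$ and $p,q\in\mathbb R^m$. Matrices $A\in\mathbb R^{s\times m}$ and $B\in\mathbb R^{t\times m}$ define a cone and its dual,

$$\mathcal K=\{v\mid Av\ge0,\ Bv=0\},\qquad \mathcal K^\circ=\{A^\top\lambda_1+B^\top\lambda_2\mid \lambda_1\in\mathbb R^s_+,\ \lambda_2\in\mathbb R^t\}.$$

In particular, $v^\top u\ge0$ for $v\in\mathcal K$ and $u\in\mathcal K^\circ$. The solution set of the GLCP is

$$X^*=\{x\in\mathbb R^n\mid F(x)\in\mathcal K,\ G(x)\in\mathcal K^\circ,\ F(x)^\top G(x)=0\}.$$

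We keep the standing assumptions of [3].

**Assumption 2.1** The set $X^*$ is nonempty, and

- (A1) $x^\top M^\top Nx\ge0$ for all $x\in\mathbb R^n$;
- (A2) $A$ has full row rank.

Put $L=(AA^\top)^{-1}A$ and $W=[(A^\top L-I)B^\top]^\dagger(A^\top L-I)$, where $\dagger$ denotes the pseudo-inverse. The matrices $U$ and $V$ of [3] are then

$$U=L-LB^\top W,\qquad V=A^\top U+B^\top W-I .$$

With the minimum taken componentwise, define

$$\psi(v,u)=\|Bv\|_1+\|Vu\|_1+\|\min\{Av,Uu\}\|_1,\qquad R(x)=\psi(F(x),G(x)).$$

The conclusion of [3, Theorem 3.4] is that, for some $\eta>0$,

$$\operatorname{dist}(x,X^*)\le\eta R(x)\qquad\forall x\in\mathbb R^n. \tag{E}$$

The residual in [3] uses Euclidean norms in place of 1-norms, which affects only the value of $\eta$.

We use the Minkowski–Weyl theorem [13, Theorem 19.1]: for every nonempty polyhedron $P$, there are finitely many points $v_i$ and vectors $d_j$ such that

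$$P=\Big\{\sum_i\alpha_iv_i+\sum_j\beta_jd_j\ \Big|\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ \beta_j\ge0\Big\}. \tag{1}$$

As for notation, $\|\cdot\|$ is the Euclidean norm, $\operatorname{dist}$ is the corresponding distance, and $a_+=\max\{a,0\}$. A ray with direction $d$ is a set $\{x+\tau d\mid\tau\ge0\}$, where $d=0$ is allowed.

## 3 Main Result

We begin with three observations, under Assumption 2.1.

First, the definition of $V$ says that $u=A^\top Uu+B^\top Wu-Vu$. Hence, for all $v,u\in\mathbb R^m$,

$$v^\top u=(Av)^\top Uu+(Bv)^\top Wu-v^\top Vu, \tag{2}$$

and

$$\psi(v,u)=0\ \Longrightarrow\ v\in\mathcal K,\quad u\in\mathcal K^\circ,\quad v^\top u=0. \tag{3}$$

In particular, every zero of $R$ lies in $X^*$.

Second, consider the solution set of the homogeneous system,

$$D=\{d\in\mathbb R^n\mid BMd=0,\ VNd=0,\ \min\{AMd,UNd\}=0\}.$$

Since $\psi$ is Lipschitz and positively homogeneous, $R(x+\tau d)-\tau\psi(Md,Nd)$ is bounded over $\tau\ge0$ for fixed $x$ and $d$. Thus, for any ray with direction $d$,

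$$R\text{ is bounded on the ray}\iff d\in D. \tag{4}$$

Third, put

$$c=M^\top q+N^\top p,\qquad \ell(x)=p^\top q+c^\top x .$$

By (A1),

$$\ell(x)=F(x)^\top G(x)-x^\top M^\top Nx\le F(x)^\top G(x). \tag{5}$$

All our error bounds come from the next lemma.

**Lemma 3.1** *Let $\varphi:\mathbb R^n\to[0,\infty)$ be affine on each of finitely many polyhedra covering $\mathbb R^n$. Let $X\subseteq\mathbb R^n$ be a nonempty set containing all zeros of $\varphi$. Suppose that $X+d\subseteq X$ whenever $\varphi$ is constant on some ray with direction $d$. Then there is $\eta>0$ such that $\operatorname{dist}(x,X)\le\eta\varphi(x)$ for all $x\in\mathbb R^n$.*

*Proof* It suffices to find a constant for each nonempty polyhedron $P$ of the cover. Write $P$ as in (1), and let $\varphi(x)=a^\top x+b$ on $P$. Each $a^\top d_j$ is nonnegative, because $\varphi(v_1+\tau d_j)\ge0$ for all $\tau\ge0$.

Let $w$ be one of the $v_i$ at which $\varphi$ vanishes or, if there is none, any point of $X$. Set

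$$v_i'=\begin{cases}v_i&\text{if }\varphi(v_i)=0,\\ w&\text{otherwise,}\end{cases}\qquad d_j'=\begin{cases}d_j&\text{if }a^\top d_j=0,\\ 0&\text{otherwise.}\end{cases}$$

In each of the finitely many inequalities

$$\|v_i-v_i'\|\le\eta\,\varphi(v_i),\qquad \|d_j-d_j'\|\le\eta\,a^\top d_j,$$

the left side is zero whenever the coefficient of $\eta$ is zero. So all of them hold for some $\eta>0$.

Now take $x=\sum\alpha_iv_i+\sum\beta_jd_j\in P$, and put $y=\sum\alpha_iv_i'$ and $d=\sum\beta_jd_j'$. Either $y$ is a convex combination of zeros of $\varphi$ in $P$, and hence is itself a zero, or $y=w$. In both cases $y\in X$. Also, $\varphi$ is constant on the ray $\{v_1+\tau d\mid\tau\ge0\}\subseteq P$, so $y+d\in X$. Therefore

$$\operatorname{dist}(x,X)\le\|x-y-d\|\le\eta\Big(\sum_i\alpha_i\varphi(v_i)+\sum_j\beta_j\,a^\top d_j\Big)=\eta\varphi(x).\qquad\square$$

The condition on rays is supplied by a standard argument from monotone LCP theory (cf. [14]).

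**Lemma 3.2** *Let Assumption 2.1 hold, and let $d\in D$. Then*

$$F(x)^\top Nd+(Md)^\top G(x)=c^\top d\qquad\forall x\in\mathbb R^n. \tag{6}$$

*If also $c^\top d\le0$, then $X^*+d\subseteq X^*$.*

*Proof* By (3), $Md\in\mathcal K$, $Nd\in\mathcal K^\circ$ and $(Md)^\top Nd=0$. The symmetric positive semi-definite matrix $S=M^\top N+N^\top M$ thus satisfies $d^\top Sd=0$, so $Sd=0$. The left side of (6) equals $x^\top Sd+c^\top d$, which proves (6).

For $x\in X^*$, we have $F(x+d)=F(x)+Md\in\mathcal K$ and $G(x+d)=G(x)+Nd\in\mathcal K^\circ$. Hence, by (6),

$$0\le F(x+d)^\top G(x+d)=c^\top d .$$

If $c^\top d\le0$, this product vanishes, and $x+d\in X^*$. $\square$

The corrected global bound now follows.

**Theorem 3.1** *Under Assumption 2.1, there is $\eta>0$ such that, for all $x\in\mathbb R^n$,*

$$\operatorname{dist}(x,X^*)\le\eta\{R(x)+\ell(x)_+\}\le\eta\{R(x)+(F(x)^\top G(x))_+\}. \tag{7}$$

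*Proof* Prescribe a sign, $\ge0$ or $\le0$, for $\ell$ and for each component of $BF$, $VG$, $AF$, $UG$ and $AF-UG$. The finitely many resulting polyhedra cover $\mathbb R^n$, and both $R$ and $\ell_+$ are affine on each of them.

The zeros of $\varphi=R+\ell_+$ lie in $X^*$ by (3). If $\varphi$ is constant on a ray with direction $d$, then $R$ and $\ell_+$ are bounded on that ray. This gives $d\in D$, by (4), and $c^\top d\le0$. So $X^*+d\subseteq X^*$ by Lemma 3.2. Lemma 3.1 yields the first inequality, and (5) yields the second. $\square$

**Corollary 3.1** *Under Assumption 2.1, there is $\eta'>0$ such that*

$$\operatorname{dist}(x,X^*)\le\eta'(1+\|x\|)R(x)\qquad\forall x\in\mathbb R^n.$$

*Proof* Apply $ab=\min\{a,b\}\max\{a,b\}$ to each term of $(Av)^\top Uu$ in (2). This gives $|v^\top u|\le\kappa(\|v\|+\|u\|)\psi(v,u)$ for a constant $\kappa$. Take $v=F(x)$ and $u=G(x)$, and substitute in (7). $\square$

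It remains to decide when (E) itself holds. In [3, Theorem 3.4], it is claimed under Assumption 2.1 together with the following conditions.

**Assumption 3.1** The matrix $\binom{AM}{UN}$ has full column rank, and some $\hat x\in\mathbb R^n$ satisfies

$$BF(\hat x)=0,\qquad VG(\hat x)=0,\qquad AF(\hat x)>0,\qquad UG(\hat x)>0 .$$

**Theorem 3.2** *Let Assumption 2.1 hold.*

*(a) The bound (E) holds for some $\eta>0$ if and only if $c^\top d\le0$ for all $d\in D$.*

*(b) If Assumption 3.1 also holds, then (E) holds for some $\eta>0$ if and only if $D=\{0\}$.*

*Proof* (a) Suppose that $c^\top d\le0$ on $D$. By (3), (4) and Lemma 3.2, we may apply Lemma 3.1 to $\varphi=R$ and $X=X^*$, with the same polyhedra as above. This gives (E).

Conversely, suppose that (E) holds. Since $\ell\le0$ on $X^*$ by (5),

$$\ell(x)\le\|c\|\operatorname{dist}(x,X^*)\le\eta\|c\|R(x)\qquad\forall x\in\mathbb R^n.$$

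For $d\in D$, it follows from (4) that $\ell(\tau d)$ is bounded above over $\tau\ge0$. Hence $c^\top d\le0$.

(b) Let $d\in D$ be nonzero. The vectors $AMd$ and $UNd$ are nonnegative, and by the rank condition they are not both zero. Using (6) at $\hat x$ and then (2), we get

$$c^\top d=(AF(\hat x))^\top UNd+(AMd)^\top UG(\hat x)>0 .$$

So the condition in (a) holds exactly when $D=\{0\}$. $\square$

The next two examples show that Assumptions 2.1 and 3.1 do not imply (E). Both can be checked without the preceding results.

**Example 3.1** Let $n=m=s=t=1$ and

$$M=1,\quad N=0,\quad p=0,\quad q=1,\quad A=1,\quad B=0 .$$

(A zero matrix $B$ is also used in [3, Example 3.1].) Then $\mathcal K=\mathcal K^\circ=\mathbb R_+$, $X^*=\{0\}$, $U=1$ and $V=0$. Assumption 2.1 holds because $M^\top N=0$ and $A=1$. Assumption 3.1 holds with $\binom{AM}{UN}=\binom10$ and $\hat x=1$. However,

$$\operatorname{dist}(x,X^*)=x,\qquad R(x)=|\min\{x,1\}|=1\qquad\forall x\ge1 .$$

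Hence (E) fails, and [3, Theorem 3.4] is false. The example also shows that the linear growth of the factor in Corollary 3.1 cannot be reduced. Essentially the same residual appears in [11, Example 1] as a piecewise affine function without a global error bound.

**Example 3.2** The failure persists when $M$, $N$ and $(A^\top,B^\top)$ are all nonsingular. Let $M=I_3$, $p=0$, and

$$N=\begin{pmatrix}0&-1&0\\1&1&-1\\0&1&1\end{pmatrix},\quad q=\begin{pmatrix}1\\1\\0\end{pmatrix},\quad A=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\quad B=(0,0,1).$$

Here $U=A$, $V=0$ and $x^\top M^\top Nx=x_2^2+x_3^2$. On $\mathcal K=\mathbb R^2_+\times\{0\}$, we have $F(x)^\top G(x)=x_1+x_2+x_2^2$. Since $q\in\mathcal K^\circ$, it follows that $X^*=\{0\}$. The matrix $\binom{AM}{UN}$ has rank 3, and $\hat x=(1,\tfrac12,0)^\top$ satisfies Assumption 3.1. Yet at $x=(\tau,0,0)^\top$ with $\tau\ge1$, the distance to $X^*$ is $\tau$, while $R(x)=1$.

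We close the section by locating the error in [3]. Lemma 3.3 there bounds the complementarity gap by a multiple of the min residual on a ball, with a constant depending on the radius. The last step in the proof of [3, Theorem 3.3] uses that estimate, with a fixed constant, along an unbounded sequence. The same estimate is invoked for [3, Lemma 3.4], on bounded level sets. Example 3.1, in which $\{x\mid R(x)\le1\}=[-1,\infty)$, refutes both statements. The two examples in [3] cannot reveal the problem: they have $p=q=0$, so $c=0$, and (E) holds for them by Theorem 3.2(a).

The reformulation in [3] also asserts that $R$ vanishes at every solution, and this can fail. If $M=N=A=I_2$, $B=(1,-1)$, $p=0$ and $q=B^\top$, then $U=I_2$, $V=0$ and $0\in X^*$, but $R(0)=1$. Our proofs use only the implication (3), so they cover such cases too.

## 4 Conclusions and Discussions

The global error bound of [3] does not follow from its stated hypotheses. Under those hypotheses, the missing condition is exactly $D=\{0\}$, the analogue of the $R_0$ property of an LCP matrix [14]. Alternatively, one may add $\ell(x)_+$ to the residual, and then Assumption 2.1 alone suffices. For a solvable monotone LCP, with $F(x)=x$ and $\mathcal K=\mathbb R^n_+$, the corrected bound reads

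$$\operatorname{dist}(x,X^*)\le\eta\{\|\min\{x,Nx+q\}\|_1+(q^\top x)_+\}\qquad\forall x\in\mathbb R^n.$$

This is a form of the bound in [5] with the quadratic gap replaced by its linear part. Like the general bound (7), it needs neither a square root term nor a non-degenerate solution, which was the aim of [3]. Our constant $\eta$ depends on the generators of possibly exponentially many polyhedra, and we do not address its efficient estimation.
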